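# An uncertainty principle for goodness-of-fit testing under multiplicative measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study goodness-of-fit testing for the density of a positive random variable observed with multiplicative error. The alternatives satisfy a fourth moment bound and differ from the null by a function that is super smooth of order $s$. Johannes and Neubert bounded the squared radius of testing by $1/n$, up to a logarithmic factor. We show how far this bound can be improved. We consider Mellin parameters $c\le1$, a class of ordinary smooth errors that are bounded away from zero and include the Pareto laws, and nulls with tails of type $\exp(-|x|^r)$, $1<r\le\infty$, on the logarithmic scale. If $1/r+1/s>1$ and the null has full support, the bound is sharp, and so is the adaptive factor $(\log\log\log n)^{1/2}$. If $1/r+1/s<1$, a test based on the smallest observation beats the parametric rate. The squared minimax radius is then of order $n^{-3/2}$ times an explicit logarithmic factor for $c<1$, and equals $n^{-2+o(1)}$ for $c=1$. If $1/r+1/s=1$ and the support of the null is bounded away from zero, we find the minimax exponent in closed form. By symmetry, the results cover multiplicative censoring with $c\ge1$.

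*Keywords:* multiplicative deconvolution, Mellin transform, minimax radius of testing, Paley–Wiener theorem, adaptation.

## 1 Introduction

Let $X$ and $U$ be independent, strictly positive random variables. The density $f$ of $X$ is unknown, the density $\varphi$ of $U$ is known, and we observe $n$ independent copies of $Y=XU$. For a given density $f_o$ we test
$$H_0\colon f=f_o\qquad\text{against}\qquad H_1\colon f\ne f_o .$$
We ask how small a detectable difference $f-f_o$ can be when its Mellin transform decays like $\exp(-|t|^s)$.

A uniform error gives the multiplicative censoring model of Vardi (1989). Mellin methods for estimating $f$ were developed by Belomestny and Goldenshluger (2020) and Brenner Miguel et al. (2021). Neubert et al. (2024) apply them to quadratic functionals.

Johannes and Neubert (2025) construct a test from such a functional. For errors that are ordinary smooth of order $\sigma$, it detects super smooth differences at squared weighted $\mathbb L^2$-distance $n^{-1}(\log n)^{(2\sigma+1/2)/s}$. Their max-test adapts to $s$ at the price of a factor $(\log\log\log n)^{1/2}$. They give no lower bounds. In the additive model the same rate is due to Butucea (2007), whose lower bounds concern other regimes and nulls with polynomial tails. Butucea et al. (2007, Theorem 2) obtain the same adaptive factor and leave its optimality open. Schluttenhofer and Johannes (2020) prove lower bounds for the uniform null on the circle, where there are no tails. The influence of the null on testing rates for directly observed Hölder densities is studied by Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021).

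Although the known bound is almost parametric, it can be improved by a power of $n$. Take the example simulated by Johannes and Neubert (2025): a standard log-normal null, the Pareto error $\varphi(u)=u^{-2}\mathbb 1_{\{u>1\}}$ and the $\mathbb L^2$-distance. Over their class of alternatives we prove that the squared minimax radius satisfies
$$\rho_n^2\asymp\begin{cases}n^{-1}(\log n)^{5/(2s)},&0<s\le2,\\ n^{-3/2}(\log n)^{1/s},&s>2.\end{cases}\tag{1.1}$$
For $s>2$, an optimal test rejects when the smallest observation is too small. Corollary 6.1 gives the general result for Mellin parameters $c\le 1$, errors of Pareto type and nulls with tail index $r$. The transition occurs at $1/r+1/s=1$. On this line we determine the exponent for nulls supported away from zero. For the other nulls on this line, our bounds do not match in general.

The line $1/r+1/s=1$ is the threshold in the uncertainty principles of Hardy (1933) and Morgan (1934). It matters here because regularity is imposed on $f-f_o$ and not on $f_o$. An alternative can remove mass only where the null has mass, and a very smooth difference cannot stay inside that region. Some mass therefore spills over to where a single observation reveals it.

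We quantify this effect with the Hardy space argument of Paley and Wiener (1934). The matching alternatives are built from outer functions, the minimum-phase filters of signal processing. Related estimates, without the sign and mass constraints of a testing problem, appear in Jaye and Mitkovski (2018), Batenkov et al. (2019) and Trefethen (2020). The last of these contains a counterpart, for analytic continuation along a strip, of the exponent that we find for $s=1$.

Section 2 introduces the testing task, the assumptions and the minimum test. Sections 3 and 4 give upper and lower bounds for the radius of testing. Section 5 treats the regime in which the known tests are optimal, and Section 6 derives the minimax radii. The technical lemmas are proved in the appendix.

## 2 Methodology

Limits are taken as $n\to\infty$. Constants, including those in $\lesssim$ and $\asymp$, depend neither on $n$ nor on the alternative $f$.

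**Mellin transform.** Fix $c\le1$ and put $\kappa:=1-c$. We work on the logarithmic scale and write $\widehat u(t):=\int e^{2\pi itx}u(x)\,dx$. Let $p$ and $p_o$ be the densities of $Z:=\log X$ under $f$ and $f_o$, and let $p_U$ be the density of $\log U$. Under the null, $\log Y$ has density $g_o:=p_o*p_U$, where $*$ is additive convolution. With
$$h:=p-p_o,\qquad H(x):=e^{-\kappa x}h(x),$$
the Mellin transform of $f-f_o$ is
$$\mathcal M_c[f-f_o](t)=\int_0^\infty x^{c-1+2\pi it}(f-f_o)(x)\,dx=\widehat H(t).$$

**Goodness-of-fit testing task.** Let $\mathrm w^2(t)=(1+t^2)^a$ with $a\in\mathbb R$, and $\mathrm s(t)=\exp(|t|^s)$ with $s>0$. Separation is measured by $q^2(h):=\|\mathrm w\widehat H\|_2^2$. For $a=0$ and $c=1/2$ this equals $\|f-f_o\|_2^2$.

We assume $e^{-\kappa\cdot}p_o\in\mathbb L^2$ and fix $R>0$ and a finite $\mathrm v>1\vee\mathbb E_oY^{4(c-1)}$. As in Johannes and Neubert (2025), the alternatives form the set $\mathcal A_s$ of densities $f$ with
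$$\|\mathrm s\widehat H\|_2\le R\qquad\text{and}\qquad\mathbb E_fY^{4(c-1)}\le\mathrm v .$$
The moment condition implies $\int e^{-4\kappa x}|h|\lesssim1$, and it holds whenever this integral is small enough. The maximal risk of a test $\Delta$ is
$$\mathcal R(\Delta\,|\,s,\rho^2):=\mathbb P_o^n(\Delta=1)+\sup_{f\in\mathcal A_s:\ q^2(h)\ge\rho^2}\mathbb P^n_f(\Delta=0).$$
For fixed $\gamma\in(0,1)$, the squared minimax radius is $\rho_n^2:=\inf\{\rho^2:\inf_\Delta\mathcal R(\Delta\,|\,s,\rho^2)\le\gamma\}$.

**Assumption 1.**

(i) *$U\ge1$, and $\mathbb P(\log U<\eta)>0$ for every $\eta>0$.*

(ii) *For some $\beta>0$, the function $e^{\beta x}p_U(x)$ is non-decreasing.*

(iii) *$|\mathcal M_c[\varphi](t)|\asymp(1+|t|)^{-\sigma}$, where $\sigma>0$ and $\sigma+a>-1/4$.*

(iv) *For every $\eta>0$, $p_U$ is a countable mixture of densities $p_j$, each supported in an interval of length $\eta$, with $\sup_j|\widehat p_j(t)|\le C_\eta(1+|t|)^{-\sigma}$.*

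**Assumption 2.** *The density $p_o$ is bounded. It is positive and continuous on an open interval $I$ and vanishes elsewhere. If $I$ is bounded, we set $r=\infty$, $d_-=0$ and $d_+=|I|$. Otherwise there is $r\in(1,\infty)$ such that, at each infinite endpoint of $I$,*
$$\log p_o(x)=-(1+o(1))\,|x/d_\pm|^r,\qquad x\to\pm\infty,$$
*with $d_\pm>0$, and we set $d_\pm=0$ at a finite endpoint. In all cases $d:=d_-+d_+$.*

**Illustration 2.1.**

(i) Let $1/U$ be $\mathrm{Beta}(\beta,\sigma)$-distributed, with $\sigma\ge1$ and $\sigma+a>-1/4$. Then $p_U(x)\propto e^{-\beta x}(1-e^{-x})^{\sigma-1}\mathbb 1_{\{x>0\}}$, and $\sigma=1$ gives the Pareto laws. Parts (i) and (ii) of Assumption 1 are clear. Part (iii) follows from Stirling's formula, since $\mathcal M_c[\varphi](t)\propto\Gamma(z)/\Gamma(z+\sigma)$ with $z=\beta+\kappa-2\pi it$. For (iv), split $p_U$ by a smooth partition of unity made of translates of one function. Finitely many pieces meet $[0,1]$. Each is a $C_c^\infty$ function times $x^{\sigma-1}e^{-x}\mathbb 1_{\{x>0\}}$, and the latter has transform $\Gamma(\sigma)(1-2\pi it)^{-\sigma}$. The other pieces, once normalized, have uniformly bounded derivatives of every order.

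(ii) The standard log-normal null satisfies Assumption 2 with $r=2$ and $d_\pm=\sqrt2$.

(iii) The map $(X,U,c)\mapsto(1/X,1/U,2-c)$ preserves the testing task. All results therefore transfer to the Beta errors above with $c\ge1$, and in particular to multiplicative censoring. The two tails exchange roles, and the sample maximum replaces the minimum.

Under Assumptions 1 and 2, Corollary 4.2 and Table 1 of Johannes and Neubert (2025) give
$$\rho_n^2\lesssim\mathrm r_n^2(s):=n^{-1}(\log n)^{(2(\sigma+a)+1/2)/s}.\tag{2.1}$$
By their Proposition 5.2 and Table 4, a single max-test attains $(\log\log\log n)^{1/2}\,\mathrm r_n^2(s)$ for all $s$ in a compact subinterval of $(0,\infty)$.

**The minimum test.** Choose $\zeta_n$ with $\mathbb P_o(Y<\zeta_n)=\gamma/(2n)$ and set
$$\Delta_{\min}:=\mathbb 1\{\min_{j\le n}Y_j<\zeta_n\}.$$
This test has level $\gamma/2$. It does not depend on $s$, $a$, $c$, $R$ or $\mathrm v$.

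We will compare it with differences $h$ of mass $e^{-\mu}$. Throughout, we write
$$L:=\log n,\qquad k:=L^{1/s},\qquad W:=\int_{-k}^k\mathrm w^2(t)\,dt,$$
and, for $\mu\in[L/2,L)$,
$$A:=L-\mu,\qquad J:=\frac1{\pi^2}\int_\mu^Lv^{-1/s}\,dv\asymp\frac Ak .\tag{2.2}$$
Lemmas B.1 and B.2 identify $J$ as the distance that $h$ needs to grow from size $1/n$ to size $e^{-\mu}$. A sequence of triples $(\mu,x_0,x_1)$ with $x_0<x_1$ is called *admissible* if $J\gtrsim1$ and $|x_0|+|x_1|\lesssim J$. In that case $J+\log L=o(A)$.

## 3 Upper bound for the radius of testing

The minimum test is powerful when the null essentially lives on an interval shorter than $J$. This requires no condition on the Mellin transform of the error.

**Proposition 3.1** *(Upper bound for the radius of testing of $\Delta_{\min}$). Let $s\ge1$ and let Assumption 1(i) hold. Let $(\mu,x_0,x_1)$ be admissible, with $A\asymp L$ if $c<1$. Suppose that, for some $\delta,\eta>0$,*
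$$x_1-x_0\le(1-\delta)J,\qquad\mathbb P_o(Z<x_0+\eta)=o(1/n),\qquad\mathbb P_o(Z>x_1)\le e^{-\mu}/4 .$$
*Then there is a constant $C$ such that, for large $n$, $\mathcal R(\Delta_{\min}\,|\,s,\rho^2)\le\gamma$ with*
$$\rho^2=CW\big(e^{2\kappa|x_0|-2\mu}+\mathbb 1_{\{c<1\}}n^{-3/2}\big).$$

*Proof of Proposition 3.1.* Let $f\in\mathcal A_s$ satisfy $\mathbb P_f^n(\Delta_{\min}=0)>\gamma/2$, so that $\mathbb P_f(Y<\zeta_n)\le\log(2/\gamma)/n$. It suffices to show $q^2(h)<\rho^2$.

Since $U\ge1$, we have $\mathbb P_o(\log Y<x_0+\eta)=o(1/n)$. Hence $x_0+\eta\le\log\zeta_n$ for large $n$, and
$$\mathbb P_f(Z<x_0)\,\mathbb P(\log U<\eta)\le\mathbb P_f(Y<\zeta_n)\lesssim1/n .$$
It follows that $\int_{-\infty}^{x_0}|h|\lesssim1/n$. Moreover, $\int h=0$ and the negative part of $h$ is at most $p_o$. Lemma B.1 therefore gives $\|h\|_1\le e^{-\mu}$.

If $c=1$, then $H=h$. If $c<1$, Hölder's inequality yields
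$$\|H\|_1\le e^{\kappa|x_0|}\|h\|_1+\Big(\int e^{-4\kappa x}|h|\Big)^{1/4}\Big(\int_{-\infty}^{x_0}|h|\Big)^{3/4}\lesssim e^{\kappa|x_0|-\mu}+n^{-3/4}.$$
Finally, since $\mathrm s(2k)\ge n^2$,
$$q^2(h)\le\|H\|_1^2\int_{-2k}^{2k}\mathrm w^2+R^2\sup_{|t|\ge2k}\frac{\mathrm w^2(t)}{\mathrm s^2(t)}\lesssim W\|H\|_1^2+n^{-3}.$$
The claim follows. ∎

## 4 Lower bounds for the radius of testing

The first lower bound holds for every error law and shows that the term $Wn^{-3/2}$ cannot be removed.

**Proposition 4.1** *(Lower bound for arbitrary errors). Let $c<1$ and $s>0$, and let $p_o$ be bounded away from zero on some interval. Then $\rho_n^2\gtrsim Wn^{-3/2}$.*

*Proof of Proposition 4.1.* Take $\chi$ from Lemma A.2(ii) with $b=4\kappa+1$. Let $F_K$ be the Fejér kernel, the probability density with $\widehat F_K(t)=(1-|t|/K)_+$. For small $\varepsilon>0$ define
$$h_1(x):=\varepsilon n^{-3/4}e^{\kappa x}(F_K\chi)\Big(x+\frac L{4\kappa}\Big),\qquad K:=\tfrac12(L/2)^{1/s}.$$
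Then $h_1\ge0$, $m:=\int h_1\lesssim\varepsilon/n$ and $\int e^{-4\kappa x}h_1\lesssim\varepsilon$. Write $H_j=e^{-\kappa\cdot}h_j$. Inequality (A.1) with $\lambda=\lambda'=2$ gives $\|\mathrm s\widehat H_1\|_2\lesssim Kn^{-1/4}$. Uniformly in $t$ we have
$$\widehat F_K*\widehat\chi(t)=\chi(0)\widehat F_K(t)+O(1/K).$$
Integrating over $|t|\le K/2$ gives $q^2(h_1)\gtrsim\varepsilon^2Wn^{-3/2}$.

It remains to remove the mass $m$. Let $p_o$ be bounded away from zero on $[\bar x-\eta,\bar x+\eta]$. As $K_0\to\infty$, we have $\int(x^2-\eta^2)F_{K_0}\chi\to-\eta^2\chi(0)<0$. So there are fixed $K_0,C_0>0$ such that
$$h_2(x):=C_0\big((x-\bar x)^2-\eta^2\big)(F_{K_0}\chi)(x-\bar x)$$
has integral $-1$. The function $h_2$ is bounded and is negative only on the chosen interval. The quantities $\int e^{-4\kappa x}|h_2|$ and, by (A.1), $\|\mathrm s\widehat H_2\|_2$ and $q(h_2)$ are finite.

For small $\varepsilon$ and large $n$, the difference $h:=h_1+mh_2$ thus defines an element of $\mathcal A_s$ with $q^2(h)\gtrsim\varepsilon^2Wn^{-3/2}$. The total variation distance between $\mathbb P_f^n$ and $\mathbb P_o^n$ is at most $n\|h\|_1\lesssim\varepsilon$. For small $\varepsilon$ it is below $1-\gamma$, and Lemma A.1(i) applies. ∎

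The second lower bound is the converse of Proposition 3.1. It applies when the null occupies an interval longer than $J$.

**Proposition 4.2** *(Lower bound matching the minimum test). Let $s\ge1$ and let Assumption 1(ii) hold. Let $(\mu,x_0,x_1)$ be admissible and suppose that, for some $\delta>0$,*
$$x_1-x_0\ge(1+\delta)J,\qquad\inf_{[x_0,x_1]}p_o\ge e^{-\mu},\qquad\mathbb P_o(x_0-1\le Z\le x_0)\ge ne^{-2\mu}.$$
*Then $\rho_n^2\ge e^{-2\mu-o(A)}$.*

*Proof of Proposition 4.2.* Fix $\varepsilon\in(0,1)$ and take $h$ from Lemma B.2 with $b=\beta+4\kappa+1$. By parts (i), (ii) and (iv) of that lemma, $p_o+h$ is a density and defines an element of $\mathcal A_s$ for large $n$. Since $\mathrm s(k)=n=e^{\mu+A}$, part (v) gives
$$q^2(h)\ge\min_{|t|\le k}\mathrm w^2(t)\,\big(\|H\|_2^2-R^2n^{-2}\big)\ge e^{-2\mu-2\varepsilon A-o(A)}.$$

Split $h=h_1+h_2$ with $h_1:=h\mathbb 1_{[x_0,\infty)}$. Part (iii) gives $\|h_2*p_U\|_1=o(1/n)$, and part (ii) gives
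$$N:=\int e^{\beta(z-x_0)}|h_1(z)|\,dz=o(e^{-\mu}).$$
By Assumption 1(ii), $p_U(x-z)\le e^{\beta(z-x_0)}p_U(x-x_0)$ for $z\ge x_0$, and the reverse inequality holds for $z\le x_0$. Therefore
$$|h_1*p_U(x)|\le Np_U(x-x_0),\qquad g_o(x)\ge e^{-\beta}ne^{-2\mu}p_U(x-x_0).$$
Consequently $\int(h_1*p_U)^2/g_o\le e^{\beta+2\mu}N^2/n=o(1/n)$. By Lemma A.1(ii), the total variation distance between $\mathbb P_f^n$ and $\mathbb P_o^n$ tends to zero. Hence $\rho_n^2\ge q^2(h)$ for large $n$. As $\varepsilon$ is arbitrary, the claim follows. ∎

## 5 Optimality of the quadratic test and of the max-test

Suppose that a fixed super smooth function fits under $p_o$. We can then modulate it with random signs and use the second moment method (Ingster and Suslina, 2003). For adaptation we mix over frequency scales, following Spokoiny (1996).

**Proposition 5.1** *(Lower bounds with and without adaptation). Let Assumptions 1(iv) and 2 hold, and let $s_2>0$ satisfy one of the following conditions:*

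(a) *$s_2<1$;*

(b) *$I=\mathbb R$ and $1/r+1/s_2>1$;*

(c) *$I=\mathbb R$, $r=s_2=2$ and $d_-\wedge d_+>1/\pi$.*

*Then $\rho_n^2\gtrsim\mathrm r_n^2(s)$ for every $s\in(0,s_2]$. Moreover, for $0<s_1<s_2$ there is $\varepsilon>0$ with*
$$\inf_\Delta\sup_{s\in[s_1,s_2]}\mathcal R\big(\Delta\,\big|\,s,\ \varepsilon(\log\log\log n)^{1/2}\,\mathrm r_n^2(s)\big)\to1 .$$

*Proof of Proposition 5.1.* We first choose a function $\psi\ge0$ that is symmetric about a point $\bar x$. In case (a), translate the compactly supported function of Lemma A.2(i) into $I$. In case (b), use Lemma A.2(i) for $(r,s_2)$. In case (c), take $\psi(x)=e^{-\nu x^2}$ with $(d_-\wedge d_+)^{-2}<\nu<\pi^2$. In each case $\Psi:=e^{-\kappa\cdot}\psi$ is a Schwartz function, and there are $\eta>0$ and $\lambda'>1$ such that, for all $j\ge0$,
$$|\psi^{(j)}(x)|\le C_je^{-|x|}\inf_{|z-x|\le\eta}p_o(z),\qquad\big\|\exp(|\lambda'\cdot|^{s_2})\widehat\Psi\big\|_2<\infty.\tag{5.1}$$

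Choose $M\ge1$ such that $\psi$ is bounded away from zero on an interval of length $1/M$, and put
$$e_l(x):=l^\sigma\psi(x)\sin\big(2\pi Ml(x-\bar x)\big),\qquad l\in\mathbb N.\tag{5.2}$$
Let $1/\lambda+1/\lambda'=1$ and define $b_0$ by $(2\lambda Mb_0)^{s_1}=1/4$. For the first claim we may take $s_1=s$. For $s\in[s_1,s_2]$, $K=\lfloor b_0L^{1/s}\rfloor$, signs $\xi_l=\pm1$ and $0<\Lambda\le\log L$, set
$$h_\xi:=\varepsilon_K\sum_{K\le l<2K}\xi_le_l,\qquad\varepsilon_K^2:=\frac\Lambda{n\sqrt K}.$$
By symmetry $\int h_\xi=0$. By (5.1) we have $|h_\xi|\le o(1)\,p_o$, and (A.1) gives $\|\mathrm s\widehat H_\xi\|_2\lesssim\varepsilon_KK^{\sigma+1}n^{1/4}\to0$. So $h_\xi$ defines an element of $\mathcal A_s$ for large $n$, uniformly in $s$ and $\xi$.

Integrating over one period on which $\psi$ is bounded below gives $\|H_\xi\|_2^2\gtrsim\varepsilon_K^2K^{2\sigma+1}$. Since $\Psi$ is a Schwartz function, the frequencies outside $\{MK/2\le|t|\le3MK\}$ contribute only $o(\varepsilon_K^2)$ to $\|\widehat H_\xi\|_2^2$. Hence
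$$q^2(h_\xi)\gtrsim\varepsilon_K^2K^{2(\sigma+a)+1}\asymp\Lambda\,\mathrm r_n^2(s).\tag{5.3}$$

Let $\mathcal L_K$ be the likelihood ratio of the sample, averaged over independent uniform signs. By Lemma B.3, the matrix with entries $\Gamma_{ll'}:=\int(e_l*p_U)(e_{l'}*p_U)/g_o$ has operator norm at most a constant $C_0$. For two scales $K\le K'$, let $Q$ be the corresponding block of $n\varepsilon_K\varepsilon_{K'}\Gamma$. It has rank at most $K$ and operator norm at most $C_0\Lambda(KK')^{-1/4}=o(1)$. Lemma A.1(iii) yields
$$\mathbb E_o[\mathcal L_K\mathcal L_{K'}]=\mathbb E\big(1+\xi^\top Q\xi'/n\big)^n\le\mathbb Ee^{\xi^\top Q\xi'}\le\exp\big(C_0^2\Lambda^2\sqrt{K/K'}\big).\tag{5.4}$$
Taking $K=K'$ and a small constant $\Lambda$, the first claim follows from (5.3) and Lemma A.1(i).

For the second claim, let $\mathcal L$ be the average of $\mathcal L_K$ over the $N\asymp\log\log n$ powers $K=2^j$ in $[b_0L^{1/s_2},b_0L^{1/s_1}]$. Each of these corresponds to some $s\in[s_1,s_2]$. Choose $\Lambda$ with $C_0^2\Lambda^2=\frac12\log N$. By (5.4) and the inequality $e^{ux}-1\le ue^x$ for $u\in[0,1]$,
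$$\mathbb E_o\mathcal L^2-1\le N^{-2}\sum_{j,j'}2^{-|j-j'|/2}\sqrt N\lesssim N^{-1/2}.$$
Since $\Lambda\asymp(\log\log\log n)^{1/2}$, (5.3) and Lemma A.1(i) complete the proof. ∎

## 6 Minimax radius of testing

We now combine the bounds. For $1/r+1/s=1$ define
$$\theta:=\Big(1+\frac{\pi^2d}r\Big)^{-r}\quad\text{if }r<\infty,\qquad\theta:=e^{-\pi^2d}\quad\text{if }r=\infty .$$

**Corollary 6.1.** *Let $c\le1$ and let Assumptions 1 and 2 hold.*

(i) *If $1/r+1/s>1$, then $\rho_n^2=n^{-1+o(1)}$. If in addition $s<1$ or $I=\mathbb R$, then $\rho_n^2\asymp\mathrm r_n^2(s)$.*

(ii) *If $1/r+1/s=1$ and $I$ is bounded below, then*
$$-\frac{\log\rho_n^2}{\log n}\to\begin{cases}(2\theta\vee1)\wedge\frac32,&c<1,\\ 2\theta\vee1,&c=1.\end{cases}$$

(iii) *If $1/r+1/s<1$, then $\rho_n^2\asymp Wn^{-3/2}$ for $c<1$. For $c=1$,*
$$\rho_n^2=n^{-2}\exp\big\{(2\pi^2d+o(1))(\log n)^{1/r+1/s}\big\}.$$

*The test $\Delta_{\min}$ attains the stated rates in (iii), and in (ii) whenever $\theta>1/2$.*

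*Proof of Corollary 6.1.* For $\tau_-,\tau_+>0$, let $z_\pm$ be the corresponding endpoint of $I$ if it is finite, and $z_\pm:=\pm d_\pm(\tau_\pm L)^{1/r}$ otherwise. Then
$$z_+-z_-=\big(d_-\tau_-^{1/r}+d_+\tau_+^{1/r}+o(1)\big)L^{1/r}.\tag{6.1}$$
For small $\eta>0$ and large $n$, Assumption 2 has two consequences.

- The *outer points* $x_0=z_--2\eta L^{1/r}$ and $x_1=z_++\eta L^{1/r}$ satisfy $\mathbb P_o(Z<x_0+\eta)=o(n^{-\tau_-})$ and $\mathbb P_o(Z>x_1)=o(n^{-\tau_+})$.
- The *inner points* $x_0=z_-+\eta L^{1/r}$ and $x_1=z_+-\eta L^{1/r}$ satisfy $\mathbb P_o(x_0-1\le Z\le x_0)\ge n^{-\tau_-}$, and $p_o\ge n^{-(\tau_-\vee\tau_+)}$ on $[x_0,x_1]$.

*Part (iii), $c<1$.* Take $\mu=0.9L$ and the outer points for $\tau_\pm=1$. Then $J\asymp L^{1-1/s}$ and $|x_0|+|x_1|\lesssim L^{1/r}=o(J)$. Since $e^{\kappa|x_0|}=n^{o(1)}$, Proposition 3.1 gives the upper bound. Proposition 4.1 gives the lower bound.

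*Part (iii), $c=1$.* For $\nu>0$ take $A=\nu\pi^2dL^{1/r+1/s}=o(L)$. By (2.2), $J=(\nu d+o(1))L^{1/r}$. If $\nu>1$, Proposition 3.1 applies to the outer points for $\tau_\pm=1$ and gives $\rho_n^2\le n^{-2}e^{2A+o(A)}$. If $\nu<1$, Proposition 4.2 applies to the inner points for $\tau_-=\tau_+<1$ close to one and gives $\rho_n^2\ge n^{-2}e^{2A-o(A)}$. Now let $\nu\to1$.

*Part (ii).* For $\mu=\tau L$ with $\tau\in(1/2,1)$ we have $J=j(\tau)L^{1/r}$, where
$$j(\tau)=\frac{r(1-\tau^{1/r})}{\pi^2}\quad\text{if }r<\infty,\qquad j(\tau)=-\frac{\log\tau}{\pi^2}\quad\text{if }r=\infty.$$
Here $d_-=0$, and $j(\tau)-d\tau^{1/r}$ is strictly decreasing on $(0,1)$ with its zero at $\theta$. If $\tau<\theta$, then by (6.1) Proposition 3.1 applies to the outer points for $(\tau_-,\tau_+)=(1,\tau)$. It gives
$$\rho_n^2\le n^{o(1)}\big(n^{-2\tau}+\mathbb 1_{\{c<1\}}n^{-3/2}\big).$$
If $\tau>\theta$, Proposition 4.2 applies to the inner points for $(2\tau-1,\tau)$ and gives $\rho_n^2\ge n^{-2\tau-o(1)}$. Together with (2.1) and Proposition 4.1, these bounds prove (ii).

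*Part (i).* The second statement follows from (2.1) and Proposition 5.1. For the first we may assume $s\ge1$, so that $r<\infty$ and $I$ is unbounded. Let $\mu=\tau L$ with $\tau\in(1/2,1)$. Then $1\lesssim J=o(L^{1/r})$. Choose $x_1=x_0+2J$ with $[x_0-1,x_1+1]\subset I$ and $|x_0|\lesssim J$, keeping a fixed distance from any finite endpoint. On this interval $p_o\ge n^{-o(1)}$, so Proposition 4.2 gives $\rho_n^2\ge n^{-2\tau-o(1)}$. Let $\tau\downarrow1/2$ and use (2.1). ∎

| $1/r+1/s$ | Further condition | $\rho_n^2$ for $c<1$ | $\rho_n^2$ for $c=1$ |
|---|---|---|---|
| $>1$ | $s<1$ or $I=\mathbb R$ | $n^{-1}(\log n)^{(2\sigma+1/2)/s}$ | $n^{-1}(\log n)^{(2\sigma+1/2)/s}$ |
| $=1$ | $I$ bounded below | $n^{-((2\theta\vee1)\wedge3/2)+o(1)}$ | $n^{-(2\theta\vee1)+o(1)}$ |
| $<1$ | none | $n^{-3/2}(\log n)^{1/s}$ | $n^{-2}e^{(2\pi^2d+o(1))(\log n)^{1/r+1/s}}$ |

*Table 1: Squared minimax radius for $\mathrm w=1$ under Assumptions 1 and 2.*

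**Illustration 6.2.**

(i) Consider the standard log-normal null and the Pareto error with $\beta=\sigma=1$, and let $c=1/2$ and $a=0$. For $s\le2$, (1.1) follows from (2.1) and Proposition 5.1(c). For $s>2$ it follows from Corollary 6.1(iii). The proof of the fast rate needs $(\log n)^{1/2-1/s}$ to be large, so it makes no claim about moderate sample sizes.

(ii) Consider multiplicative censoring with $c=s=1$, and let $f_o$ be uniform on $[x_-,x_+]\subset(0,\infty)$. Then $\rho_n^2=n^{-(2\theta\vee1)+o(1)}$ with $\theta=(x_-/x_+)^{\pi^2}$. Every exponent in $[1,2)$ occurs.

If $1/r+1/s=1$ and $d_->0$, the upper bound in the proof of (ii) holds whenever $j(\tau)>d_-+d_+\tau^{1/r}$. The lower bound holds whenever $j(\tau)<d_-(2\tau-1)^{1/r}+d_+\tau^{1/r}$. These conditions leave a gap, and we do not determine the exponent for all such nulls.

## References

Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* 47, 1893–1927.

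Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* 35, 015011.

Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. *Ann. Inst. Henri Poincaré Probab. Stat.* 56, 36–67.

Brenner Miguel, S., Comte, F. and Johannes, J. (2021). Spectral cut-off regularisation for density estimation under multiplicative measurement errors. *Electron. J. Stat.* 15, 3551–3573.

Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* 35, 1907–1930.

Butucea, C., Matias, C. and Pouet, C. (2007). Adaptive procedures in convolution models with known or partially known noise distribution. arXiv:math/0701290.

Chhor, J. and Carpentier, A. (2021). Goodness-of-fit testing for Hölder-continuous densities: sharp local minimax rates. arXiv:2109.04346.

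Garnett, J. B. (2007). *Bounded Analytic Functions*. Springer.

Gelfand, I. M. and Shilov, G. E. (1968). *Generalized Functions*, Vol. 2. Academic Press.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. *J. London Math. Soc.* 8, 227–231.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jaye, B. and Mitkovski, M. (2018). Quantitative uniqueness properties for $L^2$ functions with fast decaying, or sparsely supported, Fourier transform. arXiv:1808.02149.

Johannes, J. and Neubert, B. (2025). Goodness-of-fit testing from observations with multiplicative measurement error. arXiv:2512.01838.

Morgan, G. W. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9, 187–192.

Neubert, B., Comte, F. and Johannes, J. (2024). Quadratic functional estimation from observations with multiplicative measurement error. arXiv:2408.06862.

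Paley, R. E. A. C. and Wiener, N. (1934). *Fourier Transforms in the Complex Domain*. American Mathematical Society.

Schluttenhofer, S. and Johannes, J. (2020). Adaptive minimax testing for circular convolution. arXiv:2007.06388.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24, 2477–2498.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numer. Math.* 60, 901–915.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* 76, 751–761.

## Appendix

### A Auxiliary results

The first lemma collects standard tools for lower bounds. We write $\mathrm{TV}$ for the total variation distance.

**Lemma A.1.**

(i) *For a mixture $\bar{\mathbb P}$ of alternatives and any test $\Delta$, we have $\mathbb P_o^n(\Delta=1)+\bar{\mathbb P}(\Delta=0)\ge1-\mathrm{TV}(\bar{\mathbb P},\mathbb P_o^n)$. If $\mathcal L=d\bar{\mathbb P}/d\mathbb P_o^n$ exists, then $4\,\mathrm{TV}^2(\bar{\mathbb P},\mathbb P_o^n)\le\mathbb E_o\mathcal L^2-1$.*

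(ii) *If $\log Y$ has density $g=g_o+u_1+u_2$ under $f$, then $\mathrm{TV}^2(\mathbb P_f^n,\mathbb P_o^n)\le2n\big(\int u_1^2/g_o+\|u_2\|_1\big)$.*

(iii) *Let $\xi,\xi'$ be independent vectors of independent uniform signs, and let $Q$ be a matrix with $\|Q\|_{\rm op}^2\le1/2$. Then $\mathbb Ee^{\xi^\top Q\xi'}\le\exp(\operatorname{tr}QQ^\top)$.*

*Proof of Lemma A.1.* Part (i) and the bound $\mathrm{TV}^2\le n\int(\sqrt g-\sqrt{g_o})^2$ are in Tsybakov (2009, Chapter 2). Comparing both square roots with $\sqrt{(g_o+u_1)_+}$ gives $|\sqrt g-\sqrt{g_o}|\le|u_2|^{1/2}+|u_1|/\sqrt{g_o}$, which proves (ii). For (iii), the inequality $\cosh x\le e^{x^2/2}$ lets us replace first $\xi$ and then $\xi'$ by standard normal vectors. The expectation then equals $\det(\mathrm{Id}-QQ^\top)^{-1/2}\le\exp(\operatorname{tr}QQ^\top)$. ∎

For $\lambda,\lambda'>1$ with $1/\lambda+1/\lambda'=1$ we have $|t+t'|\le\lambda|t|\vee\lambda'|t'|$. Young's inequality therefore gives
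$$\|\mathrm s\,\widehat{G_1G_2}\|_2\le\|\mathrm s(\lambda\cdot)\widehat G_1\|_1\,\|\mathrm s(\lambda'\cdot)\widehat G_2\|_2 .\tag{A.1}$$
If $G_1$ is a trigonometric polynomial, the first factor is read as a sum over its frequencies.

**Lemma A.2.**

(i) *Let $r\in[1,\infty)$ and $s>0$ satisfy $1/r+1/s>1$. There are $r'>r$, $s'>s$ and a smooth, even, non-negative function $\psi\ne0$ such that, for all $j$ and $M$,*
$$|\psi^{(j)}(x)|\le C_je^{-|x|^{r'}},\qquad\sup_{|y|\le M}|\widehat\psi(t+iy)|\le C_Me^{-|t|^{s'}}.$$
*If $s<1$, then $\psi$ can be supported in any given neighbourhood of zero.*

(ii) *For all $s,b>0$ there is a continuous function $\chi(x)\asymp e^{-b|x|}$ with the following property. For all $j\in\mathbb N_0$, $|\tau|<b$ and $\lambda>0$, the function $G(x)=x^je^{\tau x}\chi(x)$ satisfies $\|\mathrm s(\lambda\cdot)\widehat G\|_2<\infty$.*

*Proof of Lemma A.2.* Choose $r'>r$ and $s'>s$ with $1/r'+1/s'>1$, and with $s'<1$ if $s<1$. By Gelfand and Shilov (1968, Chapter IV, §8), there are $\psi\ne0$ and $\varepsilon>0$ with $|\psi^{(j)}(x)|\le C_je^{-\varepsilon|x|^{r'}}$ and $|\widehat\psi(t)|\le Ce^{-\varepsilon|t|^{s'}}$. For $s'<1$ this function can have compact support, which we shrink by rescaling. Passing to $|\psi(x)|^2+|\psi(-x)|^2$ preserves the bounds, with a smaller $\varepsilon$.

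Since $r'>1$, $\widehat\psi$ is entire and bounded on horizontal strips. The two-constants theorem, applied in rectangles with base $[t-1,t+1]$, extends its decay to each strip, again with a smaller $\varepsilon$. Slightly decreasing $r'$ and $s'$ proves (i).

For (ii), apply (i) with $r=1$ and set $\chi:=\psi*e^{-b|\cdot|}$. Then $\chi\asymp e^{-b|\cdot|}$, and $\widehat\chi(z)=2b\,\widehat\psi(z)/(b^2+4\pi^2z^2)$ for $|\operatorname{Im}z|<b/(2\pi)$. Cauchy's estimates for the derivatives of $\widehat\chi$ give the claim. ∎

Let $\Pi_y(t):=y/(\pi(t^2+y^2))$ be the Poisson kernel. We use three classical facts about holomorphic functions on the upper half-plane (Paley and Wiener, 1934; Garnett, 2007, Chapter II).

**Lemma A.3.**

(i) *If $\Phi$ is bounded, holomorphic and continuous up to the boundary, then $\log|\Phi(t+iy)|\le(\Pi_y*\log|\Phi|)(t)$.*

(ii) *For every bounded, even, measurable $\widetilde\omega\colon\mathbb R\to\mathbb R$ there is a holomorphic (outer) function $O$ with $\log|O(t+iy)|=-\Pi_y*\widetilde\omega(t)$ and $O(-\bar z)=\overline{O(z)}$.*

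(iii) *If $\Phi$ is holomorphic and $\sup_{y>0}\|\Phi(\cdot+iy)\|_2\le C$, then $\Phi(z)=\int_0^\infty e^{2\pi izx}u_0(x)\,dx$ for some $u_0$ with $\|u_0\|_2\le C$.*

### B Proofs for Sections 3 to 5

In Sections B.1 and B.2 we assume that $s\ge1$ and that $(\mu,x_0,x_1)$ is admissible. We set $y:=\sqrt k$. The letter $B$ denotes factors, changing from line to line, with $0\le\log B\lesssim J+\log L$. By (2.2),
$$\log B=o(yJ)\qquad\text{and}\qquad yJ=o(A).\tag{B.1}$$
Define
$$\omega(t):=\big((|t|^s\wedge L)-\mu\big)_+=\int_\mu^L\mathbb 1\{|t|>v^{1/s}\}\,dv .$$
The Poisson kernel is even and unimodal. So for every $t\in\mathbb R$ and $y'>0$,
$$\Pi_{y'}*\omega(t)\ge\Pi_{y'}*\omega(0)=\frac2\pi\int_\mu^L\arctan(y'v^{-1/s})\,dv .\tag{B.2}$$
The right-hand side is at most $2\pi y'J$. For $y'=y$ it equals $(1-o(1))2\pi yJ$.

#### B.1 *An uncertainty inequality*

**Lemma B.1** *(Bound for the total mass). Let $x_1-x_0\le(1-\delta)J$ for a fixed $\delta>0$. Let $h\in\mathbb L^1$ be real, with negative part $h_-$, and suppose that*
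$$\int h=0,\qquad\|\mathrm s\widehat H\|_2\le R,\qquad\int_{-\infty}^{x_0}|h|\le\frac Cn,\qquad\int_{x_1}^\infty h_-\le\frac{e^{-\mu}}4 .$$
*If $\kappa>0$, assume also that $A\asymp L$. Then $\|h\|_1<e^{-\mu}$ for all $n\ge n_0$, where $n_0$ does not depend on $h$.*

*Proof of Lemma B.1.* Suppose that $m:=\|h\|_1\ge e^{-\mu}$, and let $\mathrm s_n:=\mathrm s\wedge n$.

*Step 1: removing the weight.* We construct a function $u$ with
$$|u|\le|h|,\qquad|h|\le B|u|\ \text{ on }[x_0,x_1],\qquad\|\mathrm s_n\widehat u\|_2\le B.\tag{B.3}$$
If $\kappa=0$, take $u=h$. Otherwise take $u(x)=h(x)e^{-x^2/J}$. The first two properties follow from admissibility. For the third, write $u=HG$ with $G(x)=e^{\kappa x-x^2/J}$, so that
$$|\widehat G(t)|=\sqrt{\pi J}\,e^{\kappa^2J/4-\pi^2Jt^2}.$$
The function $\log\mathrm s_n$ is Lipschitz with constant $sL/k\le C'J$. Young's inequality gives $\|\mathrm s_n\widehat u\|_2\le R\int e^{C'J|t|}|\widehat G(t)|\,dt\le B$.

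*Step 2: a bound in the upper half-plane.* Put $u_1:=u\mathbb 1_{[x_0,\infty)}$ and
$$\Phi(z):=\int e^{2\pi iz(x-x_0)}u_1(x)\,dx .$$
Then $|\Phi|\le m$ on the closed upper half-plane, and $|\Phi|\le|\widehat u|+C/n$ on $\mathbb R$. Where $\omega>0$ we have $e^\omega=e^{-\mu}\mathrm s_n\le m\,\mathrm s_n$. Hence, on all of $\mathbb R$,
$$|\Phi|e^\omega\le m\,(1+C+\mathrm s_n|\widehat u|).$$
We apply Lemma A.3(i), then Jensen's inequality, and then the Cauchy–Schwarz inequality with $\|\Pi_y\|_2\le1$. Together with (B.2) and (B.3), this gives
$$|\Phi(t+iy)|\le m\,(1+C+\|\mathrm s_n\widehat u\|_2)\,e^{-\Pi_y*\omega(t)}\le Bm\,e^{-(1-o(1))2\pi yJ},\qquad t\in\mathbb R.\tag{B.4}$$

*Step 3: Fourier inversion.* Let $\phi(x):=Te^{-\pi T^2x^2}$ with $T:=e^{\delta yJ}$, so that $T\ge y$ for large $n$. The Fourier transform of $e^{-2\pi y(x-x_0)}(u_1*\phi)(x)$ has modulus $|\Phi(t+iy)|e^{\pi(y^2-t^2)/T^2}$. For $x\le x_1$, inversion and (B.4) yield
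$$|u_1*\phi(x)|\le BmTe^{-(\delta-o(1))2\pi yJ}\le Bm/T .$$
Next, $\|(u-u_1)*\phi\|_1\le C/n$. Using $|\widehat u|\le m$ on $[-k,k]$ and (B.3) outside this interval, we also have
$$\|u-u*\phi\|_2\le\pi k^2T^{-2}m\sqrt{2k}+B/n .$$
These three bounds and (B.3) give $\int_{x_0}^{x_1}|h|\le B(m/T+1/n)$. Since $1/n\le me^{-A}$, this is $o(m)$ by (B.1). Finally, $\int h=0$ implies
$$\frac m2=\int h_-\le\frac Cn+o(m)+\frac{e^{-\mu}}4\le\frac m4+o(m).$$
This is impossible for large $n$. ∎

#### B.2 *Extremal functions*

**Lemma B.2** *(Sharpness of the uncertainty inequality). Let $x_1-x_0\ge(1+\delta)J$ for a fixed $\delta>0$. Fix $\varepsilon\in(0,1)$ and $b>\kappa$, and put $m:=e^{-\mu-\varepsilon A}$. For large $n$ there is a real function $h$ such that*

(i) *$\int h=0$, and $h\ge0$ outside $[x_0,x_1]$;*

(ii) *$|h(x)|\le me^{o(A)}(1+x^2)e^{-b|x|}$, uniformly in $x$;*

(iii) *$\int_{-\infty}^{x_0}|h|=o(1/n)$;*

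(iv) *$\|\mathrm s\widehat H\|_2=o(1)$;*

(v) *$\|H\|_2\ge me^{-o(A)}$.*

*Proof of Lemma B.2.* Put $\lambda:=(1+\delta/4)^{1/2}$, $x_0':=x_0+\delta J/4$ and $x_1':=x_1-\delta J/4$. Then $x_1'-x_0'\ge(\lambda^2+\delta/4)J$.

*Step 1: a function supported on a half-line.* Let $O$ be the outer function of Lemma A.3(ii) for $\widetilde\omega(t):=\frac12\omega(2\lambda^2t)$, and set $\Phi(z):=O(z)/(1-iz)$. Since $|O|\le1$, Lemma A.3(iii) represents $\Phi$ by a function $u_0$ supported on $[0,\infty)$ with $\|u_0\|_2^2\le\pi$. The symmetry of $O$ makes $u_0$ real. Define
$$u_1(x):=u_0(x-x_0')\,e^{-2\pi y(x-x_0')},\qquad D:=e^{-2\pi\lambda^2yJ}.$$
Then $|\widehat u_1(t)|=|\Phi(t+iy)|$, and $D=e^{-o(A)}$ by (B.1). By (B.2),
$$\Pi_y*\widetilde\omega(0)=\tfrac12\,\Pi_{2\lambda^2y}*\omega(0)\le2\pi\lambda^2yJ,$$
so $\|u_1\|_1\ge|\Phi(iy)|\ge D/(1+y)$. On $[x_1',\infty)$, both the $\mathbb L^1$-norm and the $\mathbb L^2$-norm of $u_1$ are at most $\sqrt\pi\,De^{-\pi\delta yJ/2}$. The Cauchy–Schwarz inequality on $[x_0',x_1']$ now gives
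$$\int_{x_0'}^{x_1'}u_1^2\ge\frac{D^2}B,\qquad\int_{x_1'}^\infty u_1^2\le\pi D^2e^{-\pi\delta yJ}.\tag{B.5}$$

*Step 2: truncating the spectrum.* Suppose that $\omega(2\lambda t)>0$. Then $|t|\gtrsim k$, so $\Pi_y(t-\cdot)$ puts mass $1-O(y/k)$ on $\{t':|t'|\ge|t|/\lambda\}$. On this set $\widetilde\omega(t')\ge\frac12\omega(2\lambda t)$. Since $0\le\omega\le A$, we obtain, uniformly in $t\in\mathbb R$,
$$|\widehat u_1(t)|\le(1+t^2)^{-1/2}\exp\big(-\tfrac12\omega(2\lambda t)+o(A)\big).$$
Define the real function $u$ by $\widehat u:=\widehat u_1\mathbb 1\{|2\lambda t|\le k\}$. Outside this band $\omega(2\lambda t)=A$. Hence
$$\|u-u_1\|_2^2\le e^{-A+o(A)},\qquad\|u^2-u_1^2\|_1\le e^{-A/2+o(A)},\qquad\|u\|_\infty\le k.\tag{B.6}$$
Inside the band $\omega(2\lambda t)\ge|2\lambda t|^s-\mu$. By convexity, $\frac12|2\lambda t'|^s+\frac12|2\lambda(t-t')|^s\ge|\lambda t|^s$. Therefore
$$|\widehat{u^2}(t)|=|\widehat u*\widehat u(t)|\le\exp\big(\mu-|\lambda t|^s+o(A)\big)\,\mathbb 1\{|t|\le k\}.\tag{B.7}$$

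*Step 3: sign and mass.* Take $\chi$ from Lemma A.2(ii). For $z\in[x_0,x_1]$ put $G_z(x):=(x-x_0)(x-z)\chi(x)$. Then $|G_z|\le B$, and clearly $\int G_{x_0}u^2>0$.

The function $G_{x_1}$ is at most $-1/B$ on $[x_0',x_1']$, and $u_1$ vanishes to the left of $x_0'$. So (B.5), (B.6) and (B.1) give
$$\int G_{x_1}u^2\le-\frac{D^2}B+BD^2e^{-\pi\delta yJ}+Be^{-A/2+o(A)}<0$$
for large $n$. By continuity there is $z\in(x_0,x_1)$ with $\int G_zu^2=0$. We set
$$h:=m\,G_z\,u^2 .$$

*Step 4: verification.* Part (i) holds by construction, and (ii) follows from $\|u\|_\infty\le k$. On $(-\infty,x_0)$ we have $u=u-u_1$, so (B.6) gives
$$\int_{-\infty}^{x_0}|h|\le Bm\,e^{-A+o(A)}=n^{-1}e^{-\varepsilon A+o(A)}.$$
This proves (iii). By (A.1), (B.7) and Lemma A.2(ii),
$$\|\mathrm s\widehat H\|_2\le m\,\|\mathrm s(\lambda\cdot)\widehat{u^2}\|_1\,\|\mathrm s(\lambda'\cdot)\widehat{e^{-\kappa\cdot}G_z}\|_2\le e^{-\varepsilon A+o(A)},$$
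which proves (iv).

By (B.5) and (B.6), $E:=\int_{x_0'}^{x_1'}u^2\ge e^{-o(A)}$. Since $u^2\le k^2$, at least half of this integral comes from points with $|x-z|\ge E/(4k^2)$. At these points $e^{-\kappa x}|G_z(x)|\ge E/B$. Hence $\int_{x_0}^{x_1}|H|\ge mE^2/B$, and the Cauchy–Schwarz inequality gives (v). ∎

#### B.3 *Bound for the Gram matrix*

**Lemma B.3.** *Let Assumption 1(iv) hold, let $p_o$ be bounded, and let $\psi$ satisfy (5.1). For the functions $e_l$ in (5.2) and every finitely supported real sequence $\vartheta$,*
$$\int\frac{\big(\sum_l\vartheta_l\,e_l*p_U\big)^2}{g_o}\lesssim\sum_l\vartheta_l^2 .$$

*Proof of Lemma B.3.* Write $\sum_l\vartheta_le_l=\psi S$, where $S$ is a trigonometric polynomial. Apply Assumption 1(iv) with length $\eta/2$. The map $(u,g)\mapsto u^2/g$ is convex, so it suffices to prove the bound with $p_j$ in place of $p_U$ and $p_o*p_j$ in place of $g_o$, uniformly in $j$. After a translation, $p_j$ is supported in $[0,\eta/2]$.

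Use a smooth partition of unity made of translates of one function to write $\psi=\sum_m\psi_m$, with $\psi_m$ supported in an interval $I_m$ of length $\eta/2$. Let $\underline p_m$ be the infimum of $p_o$ over the $\eta/2$-neighbourhood of $I_m$, and put $b_m:=\sup_{I_m}e^{-|x|}$. Integration by parts and (5.1) give
$$|\widehat\psi_m(t)|\lesssim b_m\,\underline p_m\,(1+|t|)^{-\sigma-2}.$$
Since $l\le(1+|t|)(1+|t\pm Ml|)$, it follows that
$$|\widehat{\psi_mS}(t)\,\widehat p_j(t)|\lesssim b_m\,\underline p_m\sum_{l,\pm}|\vartheta_l|\,(1+|t\pm Ml|)^{-2}.$$
The Cauchy–Schwarz inequality and Plancherel's identity yield $\|(\psi_mS)*p_j\|_2\lesssim b_m\,\underline p_m\|\vartheta\|_2$.

On the support of $(\psi_mS)*p_j$ we have $p_o*p_j\ge\underline p_m$. Terms with $\underline p_m=0$ vanish. By Minkowski's inequality,
$$\Big(\int\frac{((\psi S)*p_j)^2}{p_o*p_j}\Big)^{1/2}\lesssim\|\vartheta\|_2\sum_mb_m\,\underline p_m^{1/2}\lesssim\|\vartheta\|_2 .$$
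This proves the lemma. ∎
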